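\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{defn}{Definition}
\newtheorem{theo}{Theorem}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf Semiglobal practical input-to-state stability of compact sets\\ under small input delays: a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Suppose that a continuous feedback, applied to a continuous nonlinear plant, gives a compact set a continuously differentiable input-to-state stability (ISS) Lyapunov function. Fix a positive offset and finite bounds on the initial data and the disturbance. Then, for every sufficiently small input delay, the set remains ISS with the same gain, up to that offset and within those bounds. For smooth feedbacks and Lyapunov functions, and compact invariant sets containing the origin, this is the main theorem of Sinha, Mor\u{a}rescu and Srikant, which extends a result of Teel. We give a short, self-contained proof. It takes the minimum of one continuous function on one compact set and integrates one scalar inequality. No Razumikhin-type theorem or small-gain argument is involved. An oscillator example shows that neither the offset nor the bound on the initial data can be dropped in general.
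\end{abstract}

\section{Introduction}
A feedback law is usually designed as if it acted instantaneously, although sensing, computation and communication all take time. The loop that is actually implemented is a functional differential equation, and one would like the guarantees of the design to survive when the delay is small. For plants with disturbances, the standard guarantee is the input-to-state stability (ISS) of Sontag \cite{sontag89}. Its theory for time delay systems is surveyed in \cite{survey}.

Teel \cite{teel} derived Razumikhin-type theorems from the nonlinear small-gain theorem, and used them to show that input-to-state stabilizability of the origin is robust to small input delays. A Lyapunov--Krasovskii approach to delay and sampling is developed in \cite{mazenc}. For invariant sets, Efimov, Schiffer and Ortega \cite{efimov} treat delayed terms that are added to the input and satisfy a small-gain condition. Liu and Teel \cite{liu} obtain robustness of asymptotic stability of compact sets from a well-posedness theory for hybrid systems with memory.

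Sinha, Mor\u{a}rescu and Srikant \cite{sms} carried Teel's method over to compact invariant sets containing the origin. Their main result \cite[Theorem 4]{sms} says that the gain certified by an ISS-Lyapunov function is retained under small input delays, with an offset that tends to zero and restrictions that tend to infinity as the delay vanishes. This is the theorem we prove again. The proofs known to us, in \cite{sms} and, for the origin, in \cite{teel}, regard the delay error as a second input and close the resulting loop by a small-gain argument.

Our starting point is an older idea. A strict Lyapunov inequality holds with a uniform margin on a compact region away from the target, and a solution of bounded speed moves little in a short time. This idea is standard in sample-and-hold stabilization \cite{clss,sontag99}, in semiglobal design \cite{tp}, and in the emulation of controllers for plants with disturbances \cite{lnt}. What we add is to place the desired ISS bound inside the compactness argument. A single constant then serves as the tolerated delay error, as the decay rate, and as the margin that keeps the gain unchanged.

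The contributions of this note are the following.
\begin{enumerate}
\item We prove \cite[Theorem 4]{sms} directly, with the same gain and the same distance on histories. Beyond elementary analysis, only local existence for ordinary differential equations is used.
\item The proof needs only a continuous plant and feedback, a $C^1$ ISS-Lyapunov function, and a nonempty compact set. The set need not be invariant or contain the origin, and the dynamics need not vanish on it.
\item Explicit periodic solutions of a Stuart--Landau oscillator show that the offset and the restriction on the initial data are both needed in general.
\end{enumerate}

Section \ref{prelim} fixes the definitions. Section \ref{mainres} contains the theorem, its proof and a comparison with the earlier argument. The oscillator is treated in Section \ref{example}, and Section \ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}
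We write $\mathcal{G}$ for the continuous nondecreasing functions $\R_{\geqslant0}\to\R_{\geqslant0}$ that vanish at zero, and $\mathcal{K}_\infty$ for those that are also strictly increasing and unbounded. Throughout, $A\subset\R^n$ is nonempty and compact, $|x|_A=\min_{a\in A}|x-a|$, and $f:\R^n\times\R^c\times\R^m\to\R^n$ is continuous. Disturbances $w:\R_{\geqslant0}\to\R^m$ are measurable and bounded, with $\|w\|=\sup_{t\geqslant0}|w(t)|$.

\subsection{Set stabilizability without time delay}
The hypothesis on the plant $\dot x=f(x,u,w)$ is that of \cite[Section III-C]{sms}, with less regularity.

\begin{defn}\label{stabilizable}
The set $A$ is \emph{input-to-state stabilizable with gain $\tilde\gamma$ in the absence of delay} if there are a continuous $k:\R^n\to\R^c$, a $C^1$ function $V:\R^n\to\R_{\geqslant0}$, functions $\alpha_1,\alpha_2,\alpha_3\in\mathcal{K}_\infty$ and $\gamma\in\mathcal{G}$ such that $\tilde\gamma=\alpha_1^{-1}\circ\alpha_2\circ\gamma$ and, for all $x\in\R^n$ and $v\in\R^m$,
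\begin{equation}\label{sandwich}
\alpha_1(|x|_A)\leqslant V(x)\leqslant\alpha_2(|x|_A),
\end{equation}
\begin{equation}\label{decrease}
\begin{aligned}
&|x|_A\geqslant\gamma(|v|)\\
&\quad\implies\nabla V(x)\cdot f(x,k(x),v)\leqslant-\alpha_3(|x|_A).
\end{aligned}
\end{equation}
\end{defn}

\subsection{Set stability with time delay}
With an input delay $\tau>0$, the closed loop is
\begin{equation}\label{loop}
\dot x(t)=f\big(x(t),k(x(t-\tau)),w(t)\big).
\end{equation}
Its state is the history $x_t(s)=x(t+s)$, $s\in[-\delta,0]$, where $\delta\geqslant\tau$ is the length of the memory. We leave $\delta$ free in order to cover both the natural choice $\delta=\tau$ and the choice $\delta=2\tau$ made in the proof in \cite{sms}. The initial history $x_0$ is any continuous function. As in \cite{sms}, the distance from a history to $A$ is
\begin{equation}\label{histnorm}
|x_t|_A=\min_{a\in A}\ \max_{-\delta\leqslant s\leqslant0}|x(t+s)-a|.
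\end{equation}
In particular $|x(t+s)|_A\leqslant|x_t|_A$ for all $s\in[-\delta,0]$.

Solutions are locally absolutely continuous for $t\geqslant0$ and satisfy \eqref{loop} almost everywhere. On each interval of length $\tau$, \eqref{loop} is an ordinary differential equation whose right-hand side is measurable in $t$, continuous in $x$ and bounded on bounded sets. By Carath\'eodory's theorem, such an equation has a local solution from every initial point. Hence \eqref{loop} has maximal solutions, each defined on an interval $[-\delta,T_f)$. A bounded maximal solution has $T_f=\infty$: its derivative is bounded, so at a finite $T_f$ it would have a limit and could be continued. Uniqueness is not needed.

\begin{defn}[{\cite[Definition 7]{sms}, after \cite{teel}}]\label{iss}
Let $\tilde\gamma\in\mathcal G$, $\mu\geqslant0$ and $\Delta_x,\Delta_w\in(0,\infty]$. The set $A$ is \emph{uniformly ISS for \eqref{loop} with gain $\tilde\gamma$, offset $\mu$ and restriction $(\Delta_x,\Delta_w)$} if all maximal solutions with $|x_0|_A<\Delta_x$ and $\|w\|<\Delta_w$ have $T_f=\infty$ and, for every $\epsilon>0$, satisfy
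\begin{equation}\label{goal}
|x_t|_A\leqslant\max\{\epsilon,\tilde\gamma(\|w\|),\mu\}
\end{equation}
in the following two senses.
\begin{enumerate}
\item There is $r_0>0$ such that \eqref{goal} holds for all $t\geqslant0$ whenever $|x_0|_A\leqslant r_0$.
\item For all $r_x\in(0,\Delta_x)$ and $r_w\in(0,\Delta_w)$ there is $T>0$ such that \eqref{goal} holds for all $t\geqslant T$ whenever $|x_0|_A\leqslant r_x$ and $\|w\|\leqslant r_w$.
\end{enumerate}
\end{defn}

Since \eqref{loop} is time invariant, we have taken the initial time to be zero, and uniformity in the initial time is automatic. The disturbance norm in \cite{sms} also counts values of $w$ before the initial time. It is at least $\|w\|$, so the property above implies the one stated there.

\section{Main Result}\label{mainres}
\subsection{Robustness of set ISS to a small input delay}

\begin{theo}\label{main}
Let $f$ be continuous, and let the nonempty compact set $A$ be input-to-state stabilizable with gain $\tilde\gamma$ in the absence of delay, by a feedback $k$ as in Definition \ref{stabilizable}. For all $\mu,\Delta_x,\Delta_w\in(0,\infty)$ there is $\delta^*>0$ such that, whenever $0<\tau\leqslant\delta\leqslant\delta^*$, the set $A$ is uniformly ISS for \eqref{loop} with gain $\tilde\gamma$, offset $\mu$ and restriction $(\Delta_x,\Delta_w)$.
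\end{theo}

\begin{proof}
Put $\sigma=\alpha_1^{-1}\circ\alpha_2$ and $g(s)=\max\{\tilde\gamma(s),\mu\}$. Note that $\tilde\gamma=\sigma\circ\gamma$, and that $\sigma(s)\geqslant s$ by \eqref{sandwich}.

\emph{Step 1: the constants.} Fix
\begin{equation}\label{R}
R>\max\{\sigma(\Delta_x+\mu)+\mu,\ g(\Delta_w)\},
\end{equation}
and let $Q$ be the compact set of triples $(p,q,v)$ with $|p|_A\leqslant R$, $|q|_A\leqslant R$ and $|v|\leqslant\Delta_w$. The continuous function
\begin{align*}
\Phi(p,q,v)=\max\big\{&|p-q|,\ \ g(|v|)-\alpha_1^{-1}(V(p)),\\
&-\nabla V(p)\cdot f(p,k(q),v)\big\}
\end{align*}
is positive. Indeed, if its first two entries are nonpositive, then $q=p$ and, by \eqref{sandwich}, $\sigma(|p|_A)\geqslant g(|v|)$. Thus $|p|_A\geqslant\gamma(|v|)$ and $|p|_A>0$, and the third entry is positive by \eqref{decrease}. By compactness we can choose first $\eta>0$ and then $\delta^*>0$ so small that $\sigma(2\eta)+\eta\leqslant\mu$ and
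\begin{equation}\label{constants}
\Phi>\eta,\qquad\delta^*|f(p,k(q),v)|\leqslant\eta\qquad\text{on }Q.
\end{equation}

\emph{Step 2: the estimate.} Let $0<\tau\leqslant\delta\leqslant\delta^*$. Take a maximal solution with $r=|x_0|_A<\Delta_x$ and $\|w\|<\Delta_w$, and put $\rho=g(\|w\|)$, so that $\rho\geqslant\mu>\eta$. Let $t_1>0$ be the first time at which $|x(t)|_A=R$, or $t_1=T_f$ if there is none. In this step we consider only $t\in[0,t_1)$.

For such $t$, the triple $(x(t),x(t-\tau),w(t))$ lies in $Q$. By \eqref{constants}, $x$ moves by at most $\eta$ over any subinterval of $[0,t_1)$ of length at most $\delta$. Hence
\begin{equation}\label{window}
|x_t|_A\leqslant
\begin{cases}
r+\eta,&t\leqslant\delta,\\
|x(t)|_A+\eta,&t\geqslant\delta.
\end{cases}
\end{equation}
(In \eqref{histnorm}, use the point $a$ that realizes $|x_0|_A$ in the first case, and the one that realizes $|x(t)|_A$ in the second.)

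Now let $t\geqslant\delta$ and evaluate $\Phi$ at this triple. The first entry is at most $\eta$. If $V(x(t))>\alpha_1(\rho-\eta)$, so is the second, and then the third must exceed $\eta$. Thus, for almost every $t\geqslant\delta$,
\begin{equation*}
V(x(t))>\alpha_1(\rho-\eta)\implies\tfrac{d}{dt}V(x(t))<-\eta.
\end{equation*}
So from time $\delta$ on, the locally absolutely continuous function $V(x(t))$ falls at rate at least $\eta$ while it is above the level $\alpha_1(\rho-\eta)$, and it cannot cross that level upwards. Since $V(x(\delta))\leqslant\alpha_2(r+\eta)$ by \eqref{window}, we obtain for $t\geqslant\delta$
\begin{equation}\label{decay}
V(x(t))\leqslant\max\{\alpha_2(r+\eta)-\eta(t-\delta),\,\alpha_1(\rho-\eta)\}.
\end{equation}
Together, \eqref{sandwich}, \eqref{window} and \eqref{decay} give, for all $t\in[0,t_1)$,
\begin{equation}\label{bound}
|x(t)|_A\leqslant|x_t|_A\leqslant\max\{\sigma(r+\eta)+\eta,\ \rho\}.
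\end{equation}

\emph{Step 3: the conclusions.} By \eqref{R}, the right-hand side of \eqref{bound} is a constant smaller than $R$. So $|x(t)|_A$ never reaches $R$, the solution is bounded, and $t_1=T_f=\infty$.

If $r\leqslant\eta$, then $\sigma(r+\eta)+\eta\leqslant\mu\leqslant\rho$, and \eqref{bound} gives $|x_t|_A\leqslant\rho$ for all $t\geqslant0$. As $\rho=\max\{\tilde\gamma(\|w\|),\mu\}$, this is property 1) of Definition \ref{iss}, with $r_0=\eta$.

Finally, let $r<\Delta_x$ be arbitrary and $t\geqslant T=\delta^*+\alpha_2(\Delta_x+\eta)/\eta$. The first term of the maximum in \eqref{decay} is then negative, so $|x(t)|_A\leqslant\rho-\eta$. By \eqref{window}, $|x_t|_A\leqslant\rho$. This is property 2).
\end{proof}

In \cite[Theorem 4]{sms} the offset and the restriction are described as functions of the delay. To recover that form, apply Theorem \ref{main} with $\mu=1/j$ and $\Delta_x=\Delta_w=j$ for $j=1,2,\dots$, and shrink the thresholds $\delta_j^*$ so that they decrease strictly to zero. Take $\delta=\tau$ or $\delta=2\tau$, and use the $j$th offset and restriction when $\delta\in(\delta_{j+1}^*,\delta_j^*]$. Every sufficiently small delay is then covered with gain $\tilde\gamma$. As $\tau\to0$, the offset tends to zero and both restrictions tend to infinity.

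\subsection{Comparative review}
The argument of \cite{sms}, which is modelled on \cite{teel}, has five stages:
\begin{enumerate}
\item the input error is rescaled by a matrix depending on the state and the disturbance, so that it becomes an ISS input (\cite[Lemma 1]{sms}, adapted from \cite{ct});
\item Lipschitz estimates bound the rescaled error by the delay times comparison functions of the histories;
\item a comparison lemma \cite[Lemma 1]{teel} converts the Lyapunov inequality into a class-$\mathcal{KL}$ estimate;
\item a Razumikhin-type theorem \cite[Theorem 2]{sms} closes the loop, by a small-gain argument for boundedness and by iterating the gain for convergence;
\item the delay is reduced again to restore the gain $\tilde\gamma$.
\end{enumerate}
The proof above differs in three respects.
\begin{itemize}
\item No gain is assigned to the delay error. Once the offset and the restriction are fixed, it is enough to bound $|x(t)-x(t-\tau)|$ by a constant, and the speed bound does this. There is then no loop to close and nothing to iterate. The decay rate is constant, so no comparison lemma is needed. The gain is never enlarged, so it does not have to be restored.
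\item Motion inside $A$ needs no separate treatment. In stage 2, \cite{sms} assumes that the delayed vector field vanishes when its arguments lie in $A$, in order to obtain comparison functions that vanish at zero. This assumption is not in the statement of the theorem, and we do not use it.
\item The distance \eqref{histnorm} is controlled directly. Stage 4 passes from a bound on the pointwise distances $|x(s)|_A$ to the same bound on $|x_t|_A$. This is valid when $A$ is a point, but not in general: a nonconstant history with values in $A$ has $|x_t|_A>0$. In our proof the solution reaches the smaller radius $\rho-\eta$, and the margin $\eta$ covers the difference in \eqref{window}.
\end{itemize}
The small-gain method has uses that ours lacks. It applies to delay equations that are not small perturbations of ordinary ones, and it yields a zero offset when the small-gain condition holds down to zero. We do not reprove the Razumikhin-type theorems of \cite{sms}, since Theorem \ref{main} does not depend on them.

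\section{Comparison using an Example}\label{example}
Stuart--Landau oscillators also serve as an example in \cite{sms}. Here we identify $\R^2$ with $\mathbb{C}$, let $A$ be the closed unit disc, and consider
\begin{equation}\label{sl}
\dot z(t)=k(z(t-\tau))+w(t),\quad k(z)=(1+\mathrm{i}-|z|^2)z.
\end{equation}
The disc contains the origin and is invariant for the loop without delay or disturbance. On its boundary $k(z)=\mathrm{i}z\neq0$, so the vanishing assumption of stage 2 fails.

Let $\alpha(s)=se^{-1/s}$ with $\alpha(0)=0$, and write $d=|z|_A$. The function $V(z)=\alpha(d)$ is smooth, and its gradient vanishes on $A$. If $d>0$ and $d\geqslant|v|$, then
\begin{align*}
\nabla V(z)\cdot(k(z)+v)&\leqslant\alpha'(d)\big(|v|-d(d+1)(d+2)\big)\\
&\leqslant-d\,\alpha'(d)=-(1+d)e^{-1/d}.
\end{align*}
So Definition \ref{stabilizable} holds with $\alpha_1=\alpha_2=\alpha$ and $\gamma(s)=s$. By Theorem \ref{main}, for any positive offset and finite restriction, the disc is uniformly ISS for \eqref{sl} with gain $\tilde\gamma(s)=s$ once $\delta=\tau$ is small enough.

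The same system shows the limits of the conclusion. Let $w=0$ and $\delta=\tau$. For $b>0$, the function $z(t)=be^{\mathrm{i}\omega t}$ solves \eqref{sl} exactly when $\mathrm{i}\omega e^{\mathrm{i}\omega\tau}=1-b^2+\mathrm{i}$. This holds if
\begin{equation*}
\tau=\theta\cos\theta,\qquad\omega=1/\cos\theta,\qquad b^2=1+\tan\theta
\end{equation*}
for some $\theta\in(0,\pi/2)$. Along such a solution $|z_t|_A$ is constant by rotational symmetry, and
\begin{equation*}
0<b-1\leqslant|z_t|_A\leqslant b-1+b\theta.
\end{equation*}
If this constant is smaller than $\Delta_x$, property 2) of Definition \ref{iss} requires it to be at most $\mu$.

The function $\theta\cos\theta$ is positive on $(0,\pi/2)$ and vanishes at both ends. For small $\tau$ the equation $\tau=\theta\cos\theta$ therefore has one root that tends to $0$ and another that tends to $\pi/2$ as $\tau\to0$. Along the first, $|z_t|_A$ is positive and tends to zero. So for any fixed restriction, the offset $\mu=0$ is impossible for all small delays. Along the second, $|z_t|_A$ tends to infinity. So for any fixed offset, $\Delta_x=\infty$ is impossible for all small delays.

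\section{Conclusion}\label{conclusion}
For a continuous plant and feedback, the gain certified by a $C^1$ ISS-Lyapunov function of a compact set survives sufficiently small input delays, up to any prescribed positive offset and within any prescribed finite restriction. This follows from the positivity of one continuous function on a compact set and from a bound on the speed of solutions. The oscillator shows that a zero offset, or unrestricted initial data, would require further hypotheses.

\begin{thebibliography}{99}

\bibitem{sontag89}
E.~D. Sontag, ``Smooth stabilization implies coprime factorization,'' \emph{IEEE Trans. Automat. Control}, vol.~34, pp.~435--443, 1989.

\bibitem{survey}
A.~Chaillet, I.~Karafyllis, P.~Pepe, and Y.~Wang, ``The ISS framework for time-delay systems: a survey,'' arXiv:2206.06167, 2022.

\bibitem{teel}
A.~R. Teel, ``Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem,'' \emph{IEEE Trans. Automat. Control}, vol.~43, pp.~960--964, 1998.

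\bibitem{mazenc}
F.~Mazenc, M.~Malisoff, and T.~N. Dinh, ``Robustness of nonlinear systems with respect to delay and sampling of the controls,'' \emph{Automatica}, vol.~49, pp.~1925--1931, 2013.

\bibitem{efimov}
D.~Efimov, J.~Schiffer, and R.~Ortega, ``Robustness of delayed multistable systems with application to droop-controlled inverter-based microgrids,'' \emph{Int. J. Control}, vol.~89, pp.~909--918, 2016.

\bibitem{liu}
J.~Liu and A.~R. Teel, ``Hybrid systems with memory: existence and well-posedness of generalized solutions,'' arXiv:1507.06210, 2015.

\bibitem{sms}
P.~Sinha, I.-C. Mor\u{a}rescu, and S.~Srikant, ``Set input-to-state stability under input delays for nonlinear systems with disturbances,'' arXiv preprint, July 2022. Numbering and comments refer to this version.

\bibitem{clss}
F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Automat. Control}, vol.~42, pp.~1394--1407, 1997.

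\bibitem{sontag99}
E.~D. Sontag, ``Stability and stabilization: discontinuities and the effect of disturbances,'' arXiv:math/9902026, 1999.

\bibitem{tp}
A.~R. Teel and L.~Praly, ``Tools for semiglobal stabilization by partial state and output feedback,'' \emph{SIAM J. Control Optim.}, vol.~33, pp.~1443--1488, 1995.

\bibitem{lnt}
D.~S. Laila, D.~Ne\v{s}i\'c, and A.~R. Teel, ``Open- and closed-loop dissipation inequalities under sampling and controller emulation,'' \emph{Eur. J. Control}, vol.~8, pp.~109--125, 2002.

\bibitem{ct}
P.~D. Christofides and A.~R. Teel, ``Singular perturbations and input-to-state stability,'' \emph{IEEE Trans. Automat. Control}, vol.~41, pp.~1645--1650, 1996.

\end{thebibliography}

\end{document}
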